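# The Exact Initialization Threshold for Optimistic Policy Iteration in Cost-Controllable Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study undiscounted deterministic control to a terminal set, with nonnegative cost. Bertsekas proved that optimistic policy iteration converges if its initial function satisfies $TJ_0\le J_0$, where $T$ is the Bellman operator. We determine how far this can be relaxed to $TJ_0\le cJ_0$, for $J_0$ bounded by a multiple of the optimal cost $J^*$. We consider the class of problems that can be terminated with stage costs decaying according to a given submultiplicative profile. For every profile and every schedule of evaluation steps, a series test gives a critical constant $c^*$. If $c\le c^*$, the iterates converge uniformly relative to $J^*$. If $c>c^*$, this fails in some problem of the class. The threshold is also exact for pointwise convergence in two cases: termination in a bounded number of stages with any schedule, and exponential decay with a constant schedule. The counterexamples are infinite-dimensional.

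## I. Introduction

Consider the system
$$x_{t+1}=f(x_t,u_t),\qquad x_t\in X,\quad u_t\in U(x_t),$$
with cost per stage $g(x_t,u_t)\in[0,\infty]$ and a nonempty set $X_s\subset X$ of cost-free absorbing states. The state and control spaces are arbitrary. We write $J_\pi$ for the total cost of a policy $\pi$, and $J^*=\inf_\pi J_\pi$. A policy *terminates* from $x$ if it drives $x$ into $X_s$ in finitely many stages. For a stationary policy $\mu$ and a function $J\ge0$, let
$$(T_\mu J)(x)=g(x,\mu(x))+J\big(f(x,\mu(x))\big),\qquad TJ=\inf_\mu T_\mu J.$$

Given a *schedule* of positive integers $m_0,m_1,\ldots$, optimistic policy iteration (PI) generates policies and functions by
$$T_{\mu^k}J_k=TJ_k,\qquad J_{k+1}=T_{\mu^k}^{m_k}J_k. \tag{1}$$
We call any sequence satisfying (1) a *run*, so attainment of the minima is part of the definition. Value iteration (VI) is the case $m_k\equiv1$, and exact PI corresponds to $m_k\equiv\infty$.

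Bertsekas [1] analyzed these methods assuming that $J^*>0$ outside $X_s$, and that finite optimal costs can be approached by terminating policies. Among functions that vanish on $X_s$, VI then converges from every $J_0\ge J^*$. Exact PI, when well defined, converges from every initial policy. His result for optimistic PI, Prop. 6 of [1], allows every schedule but requires $TJ_0\le J_0$.

Since neither extreme of the method needs such a condition, one may suspect that it is unnecessary. To measure how much of it is needed, we replace it by
$$TJ_0\le cJ_0,\qquad 0\le J_0\le\beta J^*\ \text{ for some }\beta<\infty, \tag{2}$$
where $1\le c<\infty$. Every $J_0$ with $J^*\le J_0\le cJ^*$ satisfies (2), because $T(cJ^*)\le cJ^*$.

The answer depends on how quickly the cost per stage can be reduced. A *profile* is a nonincreasing sequence $\{a_t\}$ with
$$a_0=1,\qquad a_t\to0,\qquad a_{s+t}\le a_sa_t.$$
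A profile decays at least geometrically. We put $A=\sum_ta_t$ and $\sigma(x)=\inf_{u\in U(x)}g(x,u)$.

**Assumption 1 (Cost Controllability).** We have $0<\sigma(x)<\infty$ for $x\notin X_s$. There is a constant $C$ such that from every $x\in X$, some terminating policy incurs costs
$$g(x_t,u_t)\le Ca_t\,\sigma(x),\qquad t=0,1,\ldots.$$

The constant $C$ may depend on the problem. With $\gamma=CA$, we have $\sigma\le J^*\le\gamma\sigma$. The hypothesis of [1] follows: $\sigma(x_t)\to0$ along a nearly optimal trajectory, so one can switch to a terminating policy at arbitrarily small extra cost.

Given a profile and a schedule, let
$$n_k=m_k-1,\qquad s(k,t)=n_{k-1}+\cdots+n_{k-t},\qquad s(k,0)=0,$$
and define
$$\ell_k(\theta)=\max_{0\le t\le k}a_t\,\theta^{s(k,t)},\qquad 
c^*=\inf\Big\{\theta>1\ \Big|\ \sum_{k=0}^\infty\frac1{\ell_k(\theta)}<\infty\Big\}, \tag{3}$$
with $\inf\emptyset=\infty$. The next three propositions show that $c^*$ is the exact limit for $c$ in (2).

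**Proposition 1 (Convergence up to the Threshold).** *Let Assumption 1 hold, and let $J_0$ satisfy (2) with $c\le c^*$. In every run, $J_k/J^*$ and $J_{\mu^k}/J^*$ converge to $1$ uniformly on $X\setminus X_s$, eventually at a geometric rate.*

**Proposition 2 (Divergence beyond the Threshold).** *Fix a profile, a schedule, and $c>c^*$.*

*(a) There are a problem satisfying Assumption 1 and a run with $J^*\le J_0\le cJ^*$, such that*
$$\sup_{x\notin X_s}J_k(x)/J^*(x)\to\infty,$$
*and each $\mu^k$ has infinite cost from some state.*

*(b) If $a_t=0$ for some $t$, the problem can be chosen so that at a single state $\bar x$ we have $J_k(\bar x)\to\infty$ and $J_{\mu^k}(\bar x)=\infty$ for all $k$.*

For a bounded schedule, Assumption 1 and (2) keep the iterates bounded at each state (Section IV-A). Pointwise convergence can nevertheless fail.

**Proposition 3 (Pointwise Failure with a Constant Schedule).** *Let $a_t=\rho^t$ with $0<\rho<1$, let $m_k\equiv m\ge2$, and let $c>c^*$. For every $R>1$ there are a problem satisfying Assumption 1, a state $\bar x\notin X_s$, and a run with $J_0\ge J^*$ satisfying (2), such that*
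$$J_k(\bar x)\ge RJ^*(\bar x),\qquad J_{\mu^k}(\bar x)=\infty,\qquad k=0,1,\ldots.$$

**Example 1 (Exponential Decay).** For $a_t=\rho^t$ and $m_k\equiv m\ge2$, we have $\ell_k(\theta)=\max\{1,(\rho\theta^{m-1})^k\}$. Hence (2) guarantees pointwise convergence throughout the class if and only if
$$\rho\,c^{\,m-1}\le1.$$
Since $\rho$ may be arbitrarily close to $1$, Prop. 6 of [1] cannot be extended to any $c>1$ under its own assumptions, even for $m_k\equiv2$.

**Example 2 (Termination in $N$ Stages).** Let $a_t=1$ for $t<N$ and $a_t=0$ otherwise, where $N\ge2$. Then $\ell_k(\theta)=\theta^{s(k,N-1)}$ for large $k$. If $m_k/\ln k\to\kappa\in[0,\infty]$, we obtain
$$c^*=\exp\Big(\frac1{(N-1)\kappa}\Big).$$
Thus every $c$ is admissible when $m_k=o(\ln k)$, and only $c=1$ is admissible when $m_k/\ln k\to\infty$. In particular, for $m_k=k+1$ and any $\epsilon>0$, there is a problem that can be terminated in two stages, with $J^*\le J_0\le(1+\epsilon)J^*$ and $J_k(\bar x)\to\infty$. In the same problem and from the same $J_0$, every constant schedule converges. Evaluating the policies more accurately is what destroys convergence.

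Section II relates these results to earlier work, and Section III contains the proofs. Section IV discusses special cases and treats the initial function $J_0\equiv0$.

## II. Background

Method (1), also called modified PI, goes back to van Nunen [11] and Puterman and Shin [10]. In discounted models it converges without a monotone start; see Canbolat and Rothblum [4], and Chapter 2 of [3]. Wang, Li, and Hjalmarsson [13] give a recent treatment with unbounded costs. These results rely on the operators $T_\mu$ being contractions in a common norm. Assumption 1 gives no such property, and the selected policies may have infinite cost.

Without contraction, the general results of [1] and [2] assume $TJ_0\le J_0$. It has long been known that the method can fail in undiscounted models. Van der Wal [12] studies it under the total and average reward criteria, and identifies periodicity as an obstacle. Our proof of Prop. 3 also exploits periodicity. Murthy, Moharrami, and Srikant [9] prove convergence in finite risk-sensitive models after an aperiodicity transformation. Lesner and Scherrer [6] construct worst cases for the discounted method with evaluation errors; our runs involve no errors. We are not aware of an earlier threshold for (2), or of an earlier characterization of the admissible schedules in this setting.

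Three ingredients of our analysis come from the literature. Assumption 1 is Grüne's controllability condition from model predictive control [5], with termination added. The estimate for VI at the end of the proof of Prop. 1 is that of Lincoln and Rantzer [8]. Our counterexamples use countable versions of the column switching systems of Li and Bertsekas [7]. In addition, Lemma 1 below is a multiplicative form of the usual propagation of the Bellman residual in (1); cf. [3].

Proposition 2 may be compared with a theorem of Yu and Bertsekas [14]. For nonnegative costs, VI converges whenever $J^*\le J_0\le cJ^*$ for some $c$. By Example 2, the analogue for optimistic PI with arbitrary schedules is false for every $c>1$.

The only external fact needed in the proofs is Bellman's equation $J^*=TJ^*$, valid whenever $g\ge0$ ([1], Prop. 4(a)).

## III. Proofs of the Main Results

We use repeatedly that $T_\mu$ and $T$ are monotone, and that $T_\mu(sJ)\le sT_\mu J$ for $s\ge1$. We write $M_k=m_0+\cdots+m_{k-1}$, with $M_0=0$.

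### A. Convergence

**Lemma 1.** *Let $J\ge0$ be real-valued, and let $V=TJ=T_\mu J$. Suppose that $V\le(1+\epsilon)J$ and $V\le\Lambda\sigma$, where $\epsilon\ge0$ and $\Lambda\ge1$. Put $J'=T_\mu^mJ$ and $\epsilon'=\epsilon(1-1/\Lambda)$. Then*
$$J'\le(1+\epsilon')^{m-1}V,\qquad TJ'\le(1+\epsilon')J'.$$
*If $\delta=\epsilon\Lambda<1$, then $J'$ and $J_\mu$ are at most $V/(1-\delta)$.*

*Proof:* Let $g_\mu(x)=g(x,\mu(x))$, so that $g_\mu\ge V/\Lambda$. Then
$$T_\mu V\le T_\mu\big((1+\epsilon)J\big)=(1+\epsilon)V-\epsilon g_\mu\le(1+\epsilon')V.$$
Hence $T_\mu^{r+1}V\le(1+\epsilon')T_\mu^rV$ for all $r\ge0$. Since $J'=T_\mu^{m-1}V$, the first two assertions follow.

We also have $T_\mu V\le V+\delta g_\mu$, so
$$T_\mu\Big(\frac V{1-\delta}\Big)=\frac{T_\mu V-\delta g_\mu}{1-\delta}\le\frac V{1-\delta}.$$
Thus $V/(1-\delta)$ bounds all the iterates $T_\mu^rV$ and $T_\mu^r0$. ∎

**Proof of Prop. 1:** Define
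$$V_k=TJ_k,\qquad\Lambda_k=\sup_{x\notin X_s}\frac{V_k(x)}{\sigma(x)},\qquad\epsilon_0=c-1,\qquad\epsilon_{k+1}=\epsilon_k\Big(1-\frac1{\Lambda_k}\Big).$$
We have $1\le\Lambda_0\le c\beta\gamma$. By Lemma 1 and induction, every $\Lambda_k$ is finite, $V_k\le(1+\epsilon_k)J_k$, and for $k\ge1$,
$$V_k(x)\le g(x,u)+(1+\epsilon_k)^{n_{k-1}}V_{k-1}\big(f(x,u)\big),\qquad u\in U(x). \tag{4}$$

We first show that
$$\liminf_{k\to\infty}\epsilon_k\Lambda_k^2=0. \tag{5}$$
This is clear if $c=1$. Otherwise $1+\epsilon_1<c\le c^*$. Fix $\theta\in(1+\epsilon_1,c)$, so that $\sum_k1/\ell_k(\theta)=\infty$.

Suppose that $p\in(0,1)$ satisfies $1+\epsilon_j\le\theta^p$ for all large $j$. Apply (4) repeatedly along the trajectory of Assumption 1, and finish with $V_0(x_k)\le\Lambda_0\,g(x_k,u_k)$. For a constant $C_p$ independent of $k$, this gives
$$\Lambda_k\le C_p\sum_{t=0}^ka_t\theta^{p\,s(k,t)}\le C_p\,\ell_k(\theta)^p\sum_{t=0}^\infty a_t^{1-p}. \tag{6}$$
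Some $p<1$ qualifies, by the choice of $\theta$. Since $\ell_k(\theta)\ge1$, it follows that $\sum_k1/\Lambda_k=\infty$, and hence $\epsilon_k\to0$. Now $p=1/3$ also qualifies, so $\sum_k\Lambda_k^{-3}=\infty$. On the other hand,
$$\sum_k\epsilon_k/\Lambda_k=\sum_k(\epsilon_k-\epsilon_{k+1})<\infty.$$
These two facts imply (5).

Choose $\bar k$ with $\epsilon_{\bar k}\Lambda_{\bar k}^2\le1/16$, and put $\Lambda=\Lambda_{\bar k}$ and $\delta_j=\epsilon_j\Lambda_j$. We claim that $\Lambda_k\le2\Lambda$ for all $k\ge\bar k$. If this holds up to $k$, then
$$\sum_{j=\bar k}^k\delta_j\le2\Lambda\epsilon_{\bar k}\sum_{i\ge0}\Big(1-\frac1{2\Lambda}\Big)^i\le\frac14.$$
For these $j$, Lemma 1 gives
$$V_{j+1}\le\frac{1+\epsilon_j}{1-\delta_j}V_j\le\frac{V_j}{(1-\delta_j)^2}.$$
Therefore $\Lambda_{k+1}\le(4/3)^2\Lambda<2\Lambda$, proving the claim. It follows that $\delta_k\to0$ geometrically, and
$$J_{k+1}\le\frac{TJ_k}{1-\delta_k},\qquad J_{\mu^k}\le\frac{TJ_k}{1-\delta_k},\qquad k\ge\bar k. \tag{7}$$

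Finally, let $\zeta=1-1/\gamma$. Bellman's equation and $g(x,u)\ge J^*(x)/\gamma$ imply
$$T\big((1+e)J^*\big)\le(1+\zeta e)J^*\quad(e\ge0),\qquad T\big((1-e)J^*\big)\ge(1-\zeta e)J^*\quad(0\le e\le1).$$
The second inequality gives $J_k\ge T^{M_k}0\ge(1-\zeta^k)J^*$. Let $e_k<\infty$ be the least $e\ge0$ with $J_k\le(1+e)J^*$. The first inequality and (7) give
$$1+e_{k+1}\le\frac{1+\zeta e_k}{1-\delta_k},$$
so $e_k\to0$ geometrically. The assertion about $J_{\mu^k}$ follows from (7). ∎

### B. A Class of Positive Systems

The counterexamples are built from a countable set of *types*. A state is a nonnegative vector $x$ indexed by the types, and $X_s=\{0\}$. We identify each type with its unit vector.

Each type has finitely many *actions*. An action is a pair $\alpha=(g,y)$, consisting of a cost $g>0$ and a nonnegative successor vector $y$. Actions are added and scaled componentwise. A control chooses an action $(g_i,y_i)$ for every type $i$. At state $x$ it costs $\sum_ix_ig_i$ and leads to $\sum_ix_iy_i$. One action of each type is designated as its *exit*.

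A function $v$ on the types extends linearly to states, and the *value* of $\alpha=(g,y)$ is $\alpha(v)=g+v(y)$. The function $\sigma$ is linear. So is $J^*$. Indeed, $v^*=\lim_rT^r0\le J^*$ is linear and satisfies $v^*=Tv^*$ by monotone convergence, and its minimizing actions form a policy of cost at most $v^*$.

From a linear $J_0=v_0$ we obtain a run by selecting at iteration $k$, for each type, an action of least value under $v_k$. The selection is the same at all states. Ties may be broken in any way, since the comparisons we use are strict. Write $v_k^r=T_{\mu^k}^rv_k$, so that $v_k^0=v_k=J_k$. If $\alpha$ is selected at type $i$, then
$$v_k^{r+1}(i)=\alpha(v_k^r),\qquad v_{k+1}(i)=\alpha(v_k^{n_k}). \tag{8}$$

These numbers, and $v^*(i)$, depend only on the types reachable from $i$. We may therefore add types successively, and define their actions using the iterates at types already constructed.

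### C. Divergence for a General Schedule

Fix $c^*<\theta<\lambda<c$ and write $\ell_k=\ell_k(\theta)$. By (3) and the monotonicity of the profile,
$$\sum_k1/\ell_k<\infty,\qquad\ell_k\le\theta^{n_{k-1}}\ell_{k-1}. \tag{9}$$
Choose $D>2$ with $\theta(D-2)\ge D+1$, and let $K=(D+2)A$. We will have $v_0\ge v^*$, and hence $v_j^r\ge v^*>0$ at every type.

Call a type $z_k$ a *trap for iteration $k$*, with gain $\lambda_k\ge\theta$, if:

- **(T1)** The action selected at $z_k$ at iteration $k$ has successor vector at least $\lambda_kz_k$.
- **(T2)** $v_j^r(z_k)\le v_k(z_k)$ for all $j>k$ and $r\ge1$.

Property (T1) implies
$$v_k^{r+1}(z_k)\ge\lambda_kv_k^r(z_k)\quad(r\ge0),\qquad J_{\mu^k}(z_k)=\infty. \tag{10}$$
We write $\hat z_k=z_k/v_k(z_k)$.

Assumption 1 forces each trap to have an inexpensive exit. The next lemma uses the earlier traps to make such an exit appear expensive at iteration $k$.

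**Lemma 2.** *Suppose that $z_0,\ldots,z_{k-1}$ are traps for iterations $0,\ldots,k-1$. By adding finitely many types, one can form an action $b_k$ of cost at least $1$ such that*
$$b_k(v_k)\ge\ell_k,\qquad b_k(v_j^r)\le K\quad(j>k,\ r\ge0). \tag{11}$$
*Using $b_k$ and then exits terminates, with cost at most $(D+2)a_t$ at stage $t$. Using exits from a new type $i$ terminates, with cost at most $(D+2)a_t\sigma(i)$ at stage $t$.*

*Proof:* Let $\tau$ be the least maximizing index in the definition of $\ell_k$. If $\tau=0$, take $b_k=(D+2,0)$. Otherwise $a_\tau>0$, and minimality implies $n_{k-\tau}\ge1$. For $0\le t\le\tau$, put
$$\phi_t=\ell_k\theta^{-s(k,t)},\qquad W_t=\sum_{i=t}^{\tau-1}a_i+(D+2)a_\tau.$$
Then $\phi_0=\ell_k$, $\phi_\tau=a_\tau$, $\phi_{t-1}=\theta^{n_{k-t}}\phi_t$, and $W_0\le K$.

Introduce types $e_1,\ldots,e_\tau$, with $v_0=v^*$ on them, and actions
$$\alpha_t=(a_t,e_{t+1})\quad(0\le t<\tau),\qquad\alpha_\tau=(W_\tau,0).$$
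Set $b_k=\alpha_0$. Type $e_t$ has the exit $\alpha_t$ and one other action, its *detour*:
$$\big(W_t,\ (1+t/\tau)\phi_t\,\hat z_{k-t}\big)\quad\text{if }t<\tau,\qquad\big(a_\tau,\ Da_\tau\,\hat z_{k-\tau}\big)\quad\text{if }t=\tau.$$
We have $\sigma(e_t)=a_t$. The assertions about exits follow from $a_{t+s}\le a_ta_s$.

For the lower bound in (11), we show by backward induction that
$$v_{k-t+1}(e_t)\ge W_t+(1+t/\tau)\phi_{t-1},\qquad1\le t\le\tau. \tag{12}$$
At iteration $k-\tau$, the detour of $e_\tau$ has value $(D+1)a_\tau<W_\tau$, so it is selected. With $n=n_{k-\tau}\ge1$, Eqs. (8) and (10) give
$$v_{k-\tau+1}(e_\tau)\ge(1+D\theta^n)a_\tau\ge(D+2+2\theta^n)a_\tau.$$
This is (12) for $t=\tau$. If (12) holds for $t+1$, then
$$\alpha_t(v_{k-t})\ge W_t+\big(1+(t+1)/\tau\big)\phi_t.$$
For $t\ge1$, this exceeds the value of the detour of $e_t$ at iteration $k-t$. The detour is selected, and (8) and (10) yield (12) for $t$. For $t=0$, the same display gives $b_k(v_k)\ge\ell_k$.

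For the upper bound, we show by backward induction that
$$\alpha_t(v_j^r)\le W_t,\qquad j>k-t,\quad r\ge0. \tag{13}$$
This is trivial for $t=\tau$. Assume it for some $t\ge1$, and let $j>k-t$. We claim that $v_j^r(e_t)\le W_t$ for $r\ge1$.

The claim follows from (13) if the exit is selected at iteration $j$. This always happens when $t<\tau$, because the detour then has value greater than $W_t$. If $t=\tau$ and the detour is selected, the claim holds for $r=1$ because the selected action has least value. For $r\ge2$, (T2) gives $v_j^r(e_\tau)\le(D+1)a_\tau<W_\tau$.

Since $v_j^0=v_{j-1}^{m_{j-1}}$, the claim extends to $r=0$ when $j>k-t+1$. This proves (13) for $t-1$. The case $t=0$ completes the proof. ∎

**Proof of Prop. 2:** Put $h_k=2cK/\ell_k$. By (9), we can choose $k_0\ge1$ such that for all $k>k_0$,
$$(c-1)\ell_{k-1}>2cK,\qquad\lambda+h_k<c,\qquad\lambda-(c+1)\sum_{j>k_0}h_j\ge\theta. \tag{14}$$
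Let $\lambda_k=\lambda$ for $k\le k_0$, and $\lambda_k=\lambda_{k-1}-(c+1)h_k$ for $k>k_0$. We construct a trap $z_k$ with gain $\lambda_k$ for every $k$.

*The traps for $k\le k_0$.* Let $P=M_k+1$, and choose $\delta>0$ with $\delta+\lambda(1+P\delta)<c$. Introduce new types $z_k,d_1,\ldots,d_P$, with the following actions.

| Type | Exit | Other actions |
|---|---|---|
| $z_k$ | $(2c,0)$ | $(\delta,d_1)$ and $(\delta,\lambda z_k)$ |
| $d_s$, $s<P$ | $(2c,0)$ | $(\delta,d_{s+1})$ |
| $d_P$ | $(1,0)$ | none |

Then $v^*(d_s)=1+(P-s)\delta$ and $v^*(z_k)=1+P\delta$. Set $v_0(d_P)=c$, and $v_0=v^*$ at the other new types.

Moving along the chain always has value at most $c+P\delta<2c$, so the exits of cost $2c$ are never selected. The initial error therefore moves back one position at each evaluation step:
$$v_j^r(d_1)=v^*(d_1)+\begin{cases}c-1&\text{if }M_j+r=M_k,\\0&\text{otherwise.}\end{cases}$$
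At every iteration $j\ne k$, the action $(\delta,d_1)$ has value $v^*(z_k)$ and is selected at $z_k$. By (8), $v_k(z_k)=1+P\delta$, and (T2) holds with equality. At iteration $k$ this action has value $c+P\delta$, while $(\delta,\lambda z_k)$ has value less than $c$. This gives (T1).

*The traps for $k>k_0$.* Given the earlier traps, form $b_{k-1}$ and $b_k$ by Lemma 2, and let
$$y_k=z_{k-1}\big/v_{k-1}^{n_{k-1}}(z_{k-1}).$$
By (9) and (10),
$$v_{k-1}(y_k)\le\theta^{-n_{k-1}}\le\frac{\ell_{k-1}}{\ell_k},\qquad v_{k-1}^{n_{k-1}}(y_k)=1,\qquad v_k(y_k)\ge\lambda_{k-1}.$$
Introduce $z_k$, with $v_0(z_k)=v^*(z_k)$ and three actions:
$$\text{relay}=(h_k,y_k),\qquad\text{loop}=(h_k,\lambda_kz_k)+\frac{b_{k-1}}{\ell_k},\qquad\text{exit}=\frac{c\,(b_{k-1}+b_k)}{\ell_k}.$$

At iteration $k-1$, the relay has value at most $h_k+\ell_{k-1}/\ell_k$. By (11), the loop has a strictly larger value. The exit has value at least $c\ell_{k-1}/\ell_k$, which is also larger by (14). So the relay is selected, and
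$$v_k(z_k)=1+h_k.$$

At iteration $k$, the relay has value at least $h_k+\lambda_{k-1}$, and the exit has value at least $c>h_k+\lambda_{k-1}$. The value of the loop is at most
$$h_k+\lambda_k(1+h_k)+K/\ell_k<h_k+\lambda_k+(c+1)h_k=h_k+\lambda_{k-1}.$$
So the loop is selected, proving (T1).

At iterations $j>k$, the exit has value at most $h_k$ under every $v_j^r$, by (11). The other two actions have values greater than $h_k$. Hence $v_j^r(z_k)\le h_k$ for $r\ge1$, proving (T2).

*Part (a).* Let $X$ consist of the finitely supported nonnegative vectors. For $k>k_0$ we have $2c/\ell_k\le\sigma(z_k)\le h_k$. By Lemma 2, using exits from $z_k$ terminates, with cost at most $(D+2)a_t\sigma(z_k)$ at stage $t$. The same bound holds for the types added in that lemma. The remaining types are finite in number and can exit to $0$ in one stage. Assumption 1 follows by linearity.

By construction, $J^*\le J_0\le cJ^*$. Also $J_k(z_k)\ge1$, whereas $J^*(z_k)\le\gamma h_k\to0$. Together with (10), this proves (a).

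*Part (b).* We first check that for some constant $\Gamma$,
$$\sigma(y)\le\Gamma\sigma(i)\quad\text{for every action $(g,y)$ of every type $i$.} \tag{15}$$
There is a constant $C_1$ with $\sigma(\hat z_k)\le C_1/\ell_k$ for all $k$. In Lemma 2,
$$\phi_t=a_\tau\theta^{s(k-t,\tau-t)}\le a_t\ell_{k-t},$$
so the detour of $e_t$ satisfies $\sigma(y)\le DC_1a_t=DC_1\sigma(e_t)$. For a relay, (9) gives
$$\sigma(y_k)\le\theta^{-n_{k-1}}C_1/\ell_{k-1}\le C_1/\ell_k\le C_1\sigma(z_k).$$
The bound is immediate for exits, loops, and the finitely many initial types.

Now enlarge $X$ to $\{x\ge0\mid\sigma(x)<\infty\}$, which is closed under transitions by (15). If $a_N=0$, exits bring every such state to $0$ within $N$ stages, so Assumption 1 still holds. Since $\sum_k\sigma(z_k)<\infty$, there are positive numbers $w_k\to\infty$ such that $\bar x=\sum_kw_kz_k$ belongs to $X$. Then $J_k(\bar x)\ge w_k\to\infty$, and $J_{\mu^k}(\bar x)=\infty$ by (10). ∎

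### D. Pointwise Failure for a Constant Schedule

When $a_t=\rho^t$, a state involving infinitely many types need not be terminable. We therefore add a control that restores termination, and arrange that the algorithm never selects it.

**Proof of Prop. 3:** Let $n=m-1$, so that $\rho c^n>1$. Choose successively $\theta,\eta,\lambda$ such that, with $q=\lambda^m$,
$$1<\lambda<\theta<c,\qquad q^2<\eta<\rho\theta^n.$$
Put $\omega=1/(\lambda-1)$ and $G=1+1/(1-\rho)$. Take $B$ so large that, with $H=B\theta^n$,
$$\begin{gathered}B-\omega\ge\max\{RG,\,1+\eta G\},\qquad(c-\theta)(B-\omega)\ge\theta\omega,\\ \eta(G+B)<\rho H,\qquad(\eta-q^2)H\ge q\eta\omega.\end{gathered} \tag{16}$$

We use a new set of types: $z_{L,i}$ for $L\ge0$ and $0\le i\le n$, and $e_L,d_L$ for $L\ge1$. We call $L$ the *level*, and take the index $i$ modulo $m$. Define the vectors
$$e_0=0,\qquad d_0=He_1,\qquad y_L=(1-q^{-1})\sum_{j\ge L}q^{L-j}z_{j,0}.$$
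Every action costs $1$, so the stage cost is the total mass $|x|=\sum_ix_i$. The successor vectors and initial values are as follows.

| Type | Exit | Other action | $v_0$ |
|---|---|---|---|
| $z_{L,i}$ | $e_L$ | $\lambda z_{L,i+1}$ | $B(\theta/\lambda)^i-\omega$ |
| $e_L$ | $\rho e_{L-1}$ | $\eta z_{L,0}$ | $H$ |
| $d_L$ | $\rho d_{L-1}$ | $\eta y_{L-1}$ | $H$ |

Note that $1+\lambda v=\lambda(v+\omega)-\omega$. Under $v_0$, the other action therefore has value at most $\theta(v_0+\omega)$ at a $z$-type. At the remaining types it has value at most $1+\eta B\le H$. By (16), $Tv_0\le cv_0$. Lemma 1 then gives $Tv_k\le cv_k$ for all $k$.

*Levels at most $k$.* On the $z$- and $e$-types, let $\bar v$ be the cost of always exiting:
$$\bar v(e_L)=\sum_{t<L}\rho^t,\qquad\bar v(z_{L,i})=1+\bar v(e_L)\le G.$$
Exits are strictly best under $\bar v$, and $v_0\ge\bar v$. Hence $v_k\ge\bar v$ for all $k$.

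Suppose that $v_k(e_L)=\bar v(e_L)$ for $L\le k$, as is true for $k=0$. Then iteration $k$ selects the exits of $e_1,\ldots,e_{k+1}$ and of the $z$-types of level at most $k$. By induction,
$$v_k(e_L)=\bar v(e_L),\qquad v_k^r(z_{L,i})\le G\qquad(L\le k,\ r\ge1). \tag{17}$$
In particular, $v_k(z_{L,i})\le G$ for $L<k$.

*The higher levels.* We claim that
$$v_k(z_{L,i})=Bq^k(\theta/\lambda)^i-\omega\quad(L\ge k),\qquad v_k(e_L)\ge Hq^k\quad(L>k). \tag{18}$$
This holds for $k=0$; assume it for $k$. If $L>k$, then $\lambda v_k(z_{L,i+1})<Hq^k\le v_k(e_L)$, so no $z$-type of level $L$ exits. Each evaluation step shifts $v+\omega$ around the cycle and multiplies it by $\lambda$. This proves the first part of (18) for $k+1$, and also
$$v_k^n(z_{L,0})=Hq^k-\omega\qquad(L>k).$$
If $L>k+1$, then $\eta v_k(z_{L,0})<\rho Hq^k\le\rho v_k(e_{L-1})$. So $e_L$ does not exit, and by (16),
$$v_{k+1}(e_L)=1+\eta(Hq^k-\omega)\ge Hq^{k+1}. \tag{19}$$
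This completes the induction.

The mass of $y_L$ at levels $j$ and above is $q^{\min(0,L-j)}$. Consequently,
$$v_k(y_L)\le G+Bq^{\min(k,L)},\qquad-\omega\le v_k^n(y_L)-Hq^{\min(k,L-1)}\le G. \tag{20}$$

*The $d$-types.* We claim that
$$v_k(d_L)\ge Hq^{\min(k,L)},\qquad k,L\ge0. \tag{21}$$
This is clear if $k=0$ or $L=0$. Assume it for $k$, and let $L\ge1$. By (16) and (20),
$$\eta v_k(y_{L-1})\le\eta(G+B)q^{\min(k,L-1)}<\rho v_k(d_{L-1}).$$
So $d_L$ does not exit. Using (16) and (20) again,
$$v_{k+1}(d_L)=1+\eta v_k^n(y_{L-1})\ge\eta\big(Hq^{\min(k,L-2)}-\omega\big)\ge Hq^{\min(k,L-2)+2}, \tag{22}$$
which implies (21) for $k+1$.

*Restoring termination.* Let $X$ consist of the nonnegative vectors that have finitely many nonzero $d$-coordinates and mass $O(q^{-L})$ at level $L$. This set is closed under transitions.

By (17)–(20) and the equality in (22), there is a constant $E$ such that $v_k\le Eq^{\min(k,L)}$ at every type of level $L$. Moreover, $v_k\le G$ at the $z$- and $e$-types of level below $k$. Thus for $x\in X$ we have $v_k(x)\le Eq^k|x|$ and $\sup_kv_k(x)<\infty$. We may therefore choose $L(x)\ge1$ such that
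$$v_k(x)\le E|x|\,q^{\min(k,L(x))}\qquad\text{for all }k.$$

At each $x\ne0$, add one control with cost $|x|$ and next state $(cE/H)|x|\,d_{L(x)}$. By (21), its value at iteration $k$ exceeds $cv_k(x)$, and hence exceeds the minimum over the original controls. So our sequence remains a run in the enlarged problem.

Using the new control and then exits terminates in $L(x)+2$ stages. The cost at stage $t$ is at most a fixed multiple of $\rho^t|x|$, so Assumption 1 holds.

Consider the policy that exits at the $z$- and $e$-types and uses the other action at the $d$-types. It costs at most $1+\eta G$ per unit mass, so $J^*\le J_0\le H\sigma\le HJ^*$. Hence (2) holds.

Finally, take $\bar x=y_0$. Then $J^*(\bar x)\le G$, while (18) gives
$$J_k(\bar x)\ge q^{-k}(Bq^k-\omega)\ge B-\omega\ge RG.$$
Under $\mu^k$, the mass at each level above $k$ grows by the factor $\lambda$ at every stage. Thus $J_{\mu^k}(\bar x)=\infty$. ∎

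## IV. Discussion, Special Cases, and Extensions

### A. Bounded and Slowly Growing Schedules

Let Assumption 1 and (2) hold with any $c$, and suppose that $m_k\le m$ for all $k$. Applying (4) along a terminating trajectory from $x$ gives, for large $k$,
$$J_{k+1}(x)\le\sum_tc^{(m-1)(t+1)}g(x_t,u_t).$$
The sum is finite and independent of $k$. So the persistent error in Prop. 3 cannot be strengthened to $J_k(\bar x)\to\infty$.

For an application of Prop. 1, consider a controllable linear system in $\mathbb R^N$ that stops at the origin and has otherwise unconstrained controls. Suppose that for some positive $\kappa_1,\kappa_2,p$,
$$\kappa_1\|x\|^p\le g(x,u)\le\kappa_2\big(\|x\|^p+\|u\|^p\big).$$
A deadbeat feedback verifies Assumption 1 with a profile that vanishes for $t\ge N$. If $m_k=o(\ln k)$, then $c^*=\infty$. Every run therefore converges when $J_0$ lies between two positive multiples of $\|x\|^p$, with no convexity or smoothness required.

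### B. The Zero Initial Function

The common choice $J_0\equiv0$ does not satisfy (2), but it is governed by the same series. We consider problems where, for some constant $\Gamma$,
$$\sigma\big(f(x,u)\big)\le\Gamma g(x,u),\qquad x\in X,\ u\in U(x). \tag{23}$$

**Proposition 4 (Admissible Schedules for a Zero Start).** *Fix a profile and a schedule.*

*(a) If $c^*=\infty$, then under Assumption 1 and (23), every run with $J_0\equiv0$ satisfies the conclusion of Prop. 1.*

*(b) If $c^*<\infty$, there are a problem satisfying Assumption 1 and (23), and a run with $J_0\equiv0$, that diverges as in Prop. 2(a). If some $a_t$ is zero, the divergence can be made pointwise as in Prop. 2(b).*

*Proof:* (a) The policy $\mu^0$ minimizes the stage cost, so (23) gives $\sigma\le J_1\le\beta\sigma$, where $\beta=\sum_{t<m_0}\Gamma^t$. Hence $J_1\le\beta J^*$ and $TJ_1\le\beta J^*\le\beta\gamma J_1$. Deleting $m_0$ from the schedule does not increase the corresponding maxima in (3), so $c^*$ remains infinite. Proposition 1 applies from $J_1$.

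(b) Take any $c>c^*$ and repeat Section III-C with $v_0\equiv0$ and two changes.

First, compute $s(k,t)$ and $\ell_k$ as if $n_0=0$. This changes $\ell_k$ by a bounded factor, so (9) is preserved. In Lemma 2 we now have $k-\tau\ge1$ whenever $\tau\ge1$. Thus $z_0$ is not used, and all comparisons occur at iterations $j\ge1$, where $v_j^r>0$.

Second, for $k\le k_0$, give $z_k$ only the loop $(1,\lambda z_k)$ and the exit $(H,0)$. Choose $H$ so large that the loop is selected through iteration $k_0$, and $H\ge\theta v_k(z_k)$. Then (T1) holds. Each iteration either multiplies the value of $z_k$ by at least $\lambda$ or resets it to $H$. In place of (T2), we therefore have
$$v_j(z_k)\ge\theta v_k(z_k),\qquad j>k.$$
Property (T2) was used only to bound the detour of $e_\tau$ at iterations $j>k-\tau$. If this detour leads to one of the modified traps, its value is now at least $(1+\theta D)a_\tau>W_\tau$, so it is not selected. The rest of the proof is unchanged, and (15) implies (23). ∎

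## V. Concluding Remarks

The initial condition in Prop. 6 of [1] admits no multiplicative slack at the generality of that paper. Under cost controllability, the available slack is exactly $c^*$. The two halves of the analysis describe the same mechanism. Earlier evaluations can inflate the apparent cost of termination by roughly $\ell_k$, and iteration $k$ then removes only a fraction of order $1/\ell_k$ of the relative Bellman residual. Convergence is guaranteed when these fractions have an infinite sum.

The threshold concerns the whole class defined by a profile, with unrestricted state space and constant $C$. Finite-dimensional or smooth subclasses may admit larger constants. We have also not determined whether $c^*$ is the threshold for pointwise convergence outside the cases covered by Props. 2(b) and 3.
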